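\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amsfonts, amssymb, cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{Lemma}{\it Lemma}
\newtheorem{Theorem}{\it Theorem}
\newtheorem{Corollary}{\it Corollary}
\newtheorem{example}{\it Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\|#1\|_{\rm av}}

\title{\LARGE \bf Distributed Kalman-filtering: Worst-case error and
communication thresholds for a given spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When distributed Kalman-filtering (DKF) is treated as consensus optimization, the solver must stop after $l$ communication rounds per sample, and its residual enters the next sample. We determine what this costs for an observable linear Gaussian system with system matrix $F$ and nondegenerate noise. We consider undirected networks of any size whose Laplacian eigenratio is at least $\gamma$, whose average information matrix is fixed and known, and in which no sensor exceeds a fixed multiple $\beta\ge2$ of that average. Put $q=(1-\sqrt\gamma)/(1+\sqrt\gamma)$. The optimal worst-case excess of the node-averaged mean-square error over the centralized filter is $\sum_{\tau\ge0}q^{2l(\tau+1)}\|F^\tau\|^2$, up to factors independent of $\gamma$, $l$ and the network size. An accelerated dual method that predicts its dual variables attains this order. No protocol improves on it, even with nonlinear processing, unlimited messages and knowledge of the graph. Hence a uniform error bound is possible exactly when $\rho q^l<1$, where $\rho$ is the spectral radius of $F$. For linear filters with locally designed gains that exchange $b$ scalars per round through the Laplacian, the exact additional condition is $Mq^{bl}<1$, where $M$ is the Mahler measure of $F$. On switching networks both thresholds hold with $(1-\gamma)/(1+\gamma)$ in place of $q$, the cases of equality being left open.
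\end{abstract}

\section{Introduction}
The Kalman-filter alternates between a prediction, which uses the system model, and a correction, which solves a least-squares problem \cite{Bell}. When the measurements are spread over a sensor network, centralized Kalman-filtering (CKF) solves this problem at a fusion center. In distributed Kalman-filtering (DKF), the nodes must solve it by talking to their neighbors \cite{Olfati,Battistelli}.

Ryu and Back \cite{RB19} wrote the correction step of DKF as a consensus optimization problem and solved it by dual ascent. Their derivation assumes that the nodes agreed exactly at the previous sample, which a finite number of iterations does not ensure. They left three questions: how the residuals of earlier samples affect the filter, how far the communication load can be reduced, and what happens when the topology varies.

Most of the subsequent work analyzes particular algorithms. Dual ascent and ADMM are studied in \cite{RB23,Iqbal}. Recovery of CKF as the number $l$ of rounds per sample grows is shown in \cite{Battilotti}. For $l$ at least the diameter, \cite{Qian} bounds the gap to CKF by a network-dependent constant times a term that decays at the rate of ordinary consensus. Chebyshev weights are used in \cite{Yu} to obtain a number of rounds that suffices for convergence of the mean error. The instability that one estimator structure can tolerate is examined in \cite{Khan}. On any single connected network, stable estimation is possible with $l=1$ \cite{Park,Mitra}, but these results give no error bound that is uniform over networks.

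The closest work is that of Yan, Yang, Mo and You \cite{Yan}, who reduce DKF to the synchronization of linear systems. Let $\gamma$ be the Laplacian eigenratio and $M$ the Mahler measure of the system matrix $F$. Their filter is stable with $l=1$ if $M<(1+\gamma)/(1-\gamma)$, the condition of You and Xie \cite{You}. They note that the protocol of \cite{Gu} relaxes this to $M<1/q$, where
\begin{equation}\label{eq:q}
q=\frac{1-\sqrt\gamma}{1+\sqrt\gamma}.
\end{equation}
In \cite{YanIshii} the message size is reduced to the rank of an observer gain. The recent paper \cite{Zhao} describes a trade-off between observability, communication and connectivity, and asks for explicit relations and necessary conditions.

Static distributed optimization has algorithms that match lower bounds \cite{Scaman,Kovalev}. We know of no such result for DKF, and this paper supplies one. We work with all networks of eigenratio at least $\gamma$ that have a given, known average information matrix and no dominant sensor. The error is averaged over the nodes.

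\begin{itemize}
\item The optimal worst-case excess error over CKF has the order of
\begin{equation}\label{eq:Psi}
\Psi=\sum_{\tau=0}^\infty q^{2l(\tau+1)}\|F^\tau\|^2
\end{equation}
for all $\gamma$ and all $l\ge1$ (Theorems \ref{th:upper} and \ref{th:lower}). The lower bound covers every protocol. The upper bound is attained by a linear algorithm that knows only spectral bounds for the graph.
\item For locally designed linear filters exchanging $b$ scalars per round, the error can be bounded uniformly if and only if $\rho q^l<1$ and $Mq^{bl}<1$ (Theorem \ref{th:rate}). This is an analogue of the data-rate theorem \cite{Nair}, in which one scalar exchange is worth $\ln(1/q)$ nats.
\item If the graph may change in every round, both thresholds hold with $(1-\gamma)/(1+\gamma)$ in place of $q$, apart from the cases of equality (Theorem \ref{th:switch}).
\end{itemize}

Several ingredients are borrowed. Chebyshev acceleration and lower bounds by graph distance are the tools of \cite{Scaman}, and the link between the two appears already in \cite{Chung}. The loss of acceleration under switching is known in optimization \cite{Kovalev}. Driving a consensus scheme by locally computed signals of bounded variance is the idea of \cite{Yan}. Dividing a channel among unstable modes follows \cite{Qiu}, and the last step of Theorem \ref{th:switch} adapts the fading-channel argument of \cite{Elia}.

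Section \ref{sec:problem} formulates the problem. Section \ref{sec:solution} gives the algorithm and Section \ref{sec:lower} the matching lower bound. Short messages and switching are treated in Section \ref{sec:rate}, and Section \ref{sec:examples} contains two examples.

\medskip
\noindent{\bf Notation}:
$\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $A^+$ the pseudo-inverse, and $\sigma_{\min}(A)$ the least eigenvalue of a symmetric matrix. If $\varrho_1,\dots,\varrho_n$ are the moduli of the eigenvalues of $F$, with multiplicity, then $\rho=\max_j\varrho_j$ and $M=\prod_j\max\{1,\varrho_j\}$. For a stacked random vector $a=[a_1;\dots;a_N]$, put
\[
\bar a=\frac1N\sum_ia_i,\quad \tilde a_i=a_i-\bar a,\quad
\av{a}^2=\frac1N\sum_i\E\|a_i\|^2 .
\]
We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on the data $(F,Q,J,\beta)$ of Section \ref{sec:problem}. In particular, $C$ does not depend on $N$, the graph, $\gamma$, $l$ or time. $X\asymp Y$ means $X\lesssim Y\lesssim X$.

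\medskip
\noindent{\bf Graph theory}:
Graphs have $N\ge2$ nodes and weights $a_{ij}=a_{ji}\ge0$. Nodes $i$ and $j$ are neighbors if $a_{ij}>0$, and distances count edges. The Laplacian acts by $(L\zeta)_i=\sum_ja_{ij}(\zeta_i-\zeta_j)$ and has eigenvalues $0=\sigma_1\le\sigma_2\le\dots\le\sigma_N$. The eigenratio is $\sigma_2/\sigma_N$.

\section{Distributed Kalman-filtering with Finitely Many Rounds}\label{sec:problem}
For $k\ge0$, let
\begin{equation}
x_{k+1}=Fx_k+w_k,\qquad y_{i,k}=H_ix_k+v_{i,k},
\end{equation}
where $x_k\in\R^n$ and $i=1,\dots,N$. The variables $x_0,w_k\sim\mathsf N(0,Q)$ and $v_{i,k}\sim\mathsf N(0,R_i)$ are independent, with $Q\succ0$ and $R_i\succ0$. We put $w_{-1}=x_0$ and let all other signals vanish at negative times, so that the state equation holds for every integer $k$. Define
\begin{gather*}
J_i=H_i^\top R_i^{-1}H_i,\qquad J=\frac1N\sum_iJ_i,\\
u_{i,k}=H_i^\top R_i^{-1}y_{i,k}=J_ix_k+\nu_{i,k},
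\end{gather*}
where $\nu_{i,k}\sim\mathsf N(0,J_i)$ for $k\ge0$. The pair $(F,J)$ is assumed observable. A node with $H_i=0$ is called {\it blind}.

\subsection{Centralized Kalman-filtering}
With $P_{0|-1}=Q$ and $\hat x_{-1}=0$, CKF reads
\begin{subequations}\label{eq:CKF}
\begin{gather}
P_k^{-1}=P_{k|k-1}^{-1}+NJ,\quad P_{k+1|k}=FP_kF^\top+Q,\label{eq:Riccati}\\
\hat x_k=\Gamma_kF\hat x_{k-1}+NP_k\bar u_k,
\end{gather}
\end{subequations}
where $\Gamma_k=P_kP_{k|k-1}^{-1}=I-NP_kJ$. Let $P_{k|j}$ be the covariance of $x_k$ given all measurements up to time $j$. We need three facts that hold uniformly in $N$.

\begin{Lemma}\label{lem:CKF}
There are $\kappa>0$ and $\vartheta\in(0,1)$, depending only on $(F,Q,J)$, with the following properties.

(i) $Q\preceq P_{k|k-1}\preceq\kappa I$.

(ii) If $e_k=\Gamma_kFe_{k-1}+NP_k\epsilon_k$, $e_{-1}=0$, and every $\epsilon_k$ lies in the range of $J$, then $\|e_k\|\lesssim\sum_{j=0}^k\vartheta^{k-j}\|\epsilon_j\|$.

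(iii) For $0\le\tau\le k$,
\[
\tr P_{k|k-\tau-1}-\tr P_k\gtrsim S_\tau:=\sum_{t=0}^\tau\|F^t\|^2 .
\]
\hfill$\diamond$
\end{Lemma}
\begin{proof}
For $N=1$ the recursion \eqref{eq:Riccati} is bounded by observability, and its solution decreases with $N$. This gives (i).

We have $\Gamma_kP_{k|k-1}\Gamma_k^\top=P_kP_{k|k-1}^{-1}P_k\preceq P_k$. Hence $\|\Gamma_k\|\lesssim1$ and, with $\vartheta^2=1-\sigma_{\min}(Q)/(2\kappa)$,
\[
F\Gamma_kP_{k|k-1}(F\Gamma_k)^\top\preceq P_{k+1|k}-Q\preceq\vartheta^2P_{k+1|k}.
\]
By (i), a product of $m$ consecutive factors $F\Gamma_j$ has norm $\lesssim\vartheta^m$. Since $NP_k\epsilon_k=(I-\Gamma_k)J^+\epsilon_k$, (ii) follows.

Call the left side of (iii) $G$. Since $J\ne0$, compactness gives
\[
G\ge\min_{Q\preceq P\preceq\kappa I}\tr\big(P-(P^{-1}+J)^{-1}\big)=:c>0 .
\]
The noises $w_{k-\tau-1},\dots,w_{k-1}$ are independent of the states and measurements up to time $k-\tau-1$. Thus $\sigma_{\min}(Q)S_\tau\le\tr P_{k|k-\tau-1}\le G+n\kappa\le(1+n\kappa/c)G$.
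\end{proof}

\subsection{Formulation of the worst-case DKF problem}
Fix $F$, $Q$, $J$ and $\beta\ge2$. Given $\gamma\in(0,1)$, a network of any size, together with its sensors, is {\it admissible} if
\begin{itemize}
\item[(A1)] $\gamma\le\sigma_2$ and $\sigma_N\le1$;
\item[(A2)] $\frac1N\sum_iJ_i=J$, and $J_i\preceq\beta J$ for all $i$.
\end{itemize}
Every graph of eigenratio at least $\gamma$ satisfies (A1) after its weights are rescaled. Condition (A2) prevents the information from concentrating in a vanishing fraction of the nodes. It allows blind nodes and requires no local observability.

In a {\it protocol}, the measurements at time $k$ are followed by $l$ synchronous rounds of messages between neighbors, after which node $i$ outputs $\hat x_{i,k}$. Nothing else is restricted. Messages may have any size, and the computations may be nonlinear, randomized, and designed for the given graph and sensors. Since $\hat x_k$ is the conditional mean of $x_k$, the {\it excess error} satisfies
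\begin{align}
\mathcal E_k&:=\frac1N\sum_i\E\|x_k-\hat x_{i,k}\|^2-\tr P_k\nonumber\\
&\phantom{:}=\frac1N\sum_i\E\|\hat x_{i,k}-\hat x_k\|^2 .\label{eq:excess}
\end{align}
A choice of a protocol for each admissible network is {\it scalable} if $\mathcal E_k$ is bounded uniformly over $k$ and over these networks.

A {\it linear $b$-scalar filter} is a choice of the following kind. In each round, node $i$ broadcasts $\zeta_i\in\R^b$ and receives $\sum_ja_{ij}(\zeta_i-\zeta_j)$. Its messages and estimates are linear functions of its own measurements and of the sums received so far. Memory is unlimited and the coefficients may vary with time. They may depend on $F,Q,J,\beta,\gamma,l,b,N$, on $(H_i,R_i)$, and on the multiset of edge weights at $i$, but on nothing else.

\subsection{Existing DKF algorithms in this formulation}
Every algorithm that communicates only between neighbors is a protocol, so Theorem \ref{th:lower} applies to all of them. We take $J$ to be known exactly. It is a static average that needs to be computed only once, and it determines the matrix sought by the covariance loop of \cite{RB19}. The individual $H_i$ and $R_i$ are needed only at node $i$.

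Given $J$, every node can run \eqref{eq:Riccati}. The state loop of \cite{RB19}, with a step size chosen from the common data, is then a linear $n$-scalar filter that uses two rounds per iteration. Consensus on information \cite{Battistelli} is a protocol but not a linear filter in our sense, because its gains adapt to the graph.

\section{A Solution to the Worst-case DKF Problem}\label{sec:solution}

\subsection{Dual iteration with predicted dual variables}
Suppose that node $i$ holds a signal $z_{i,k}$, and consider
\begin{equation}\label{eq:consensus}
\text{minimize}\ \sum_i\tfrac12\|\xi_i-z_{i,k}\|^2\quad\text{subject to}\ (L\otimes I)\xi=0 .
\end{equation}
The solution is $\xi_i=\bar z_k$. For a multiplier $\lambda$, the Lagrangian is minimized at $\xi=z_k-\psi$, where $\psi=(L\otimes I)\lambda$. In \cite{RB19} the multiplier is reset to zero at every sample. We instead propagate $\psi$ with a model matrix $A$ and update it with momentum.

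Let $\alpha=(1+q)^2$ and $\delta_{i,k}=z_{i,k}-Az_{i,k-1}$. The routine $\mathrm{Track}_A$ keeps three vectors $\psi_i,\mu_i,r_i$, initially zero. At time $k$ it first multiplies each of them by $A$. In rounds $t=1,\dots,l$ it then executes
\begin{subequations}\label{eq:track}
\begin{align}
\zeta_i&=z_{i,k}-\psi_i+r_i,\\
\mu_i&\leftarrow q^2\mu_i+\alpha\textstyle\sum_ja_{ij}(\zeta_i-\zeta_j),\\
\psi_i&\leftarrow\psi_i+\mu_i,\\
r_i&\leftarrow q^2(r_i+\mathbf 1_{\{t=1\}}\delta_{i,k}),
\end{align}
\end{subequations}
and it returns $\xi_{i,k}=z_{i,k}-\psi_i$.

Without $r_i$, this is the heavy-ball method, whose error bound loses a factor that grows with the number of rounds. The term $r_i$ removes that factor for data of all ages simultaneously. To see this, let $T_m$ be the Chebyshev polynomial of the first kind and put
\[
p_m(\sigma)=2q^mT_m\Big(\frac{1+\gamma-2\sigma}{1-\gamma}\Big)-q^{2m}.
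\]

\begin{Lemma}\label{lem:track}
We have $p_m(0)=1$ and $|p_m|\le3q^m$ on $[\gamma,1]$. The output of $\mathrm{Track}_A$ is
\begin{equation}\label{eq:residual}
\xi_k=\sum_{\tau=0}^k\big(p_{l(\tau+1)}(L)\otimes A^\tau\big)\delta_{k-\tau}.
\end{equation}
Under (A1), therefore, $\bar\xi_k=\bar z_k$ and $\tilde\xi_k=\sum_{\tau}B_\tau\delta_{k-\tau}$ with $\|B_\tau\|\le3q^{l(\tau+1)}\|A^\tau\|$. \hfill$\diamond$
\end{Lemma}
\begin{proof}
By \eqref{eq:q}, the argument of $T_m$ equals $(1+q^2-\alpha\sigma)/(2q)$. It lies in $[-1,1]$ for $\sigma\in[\gamma,1]$, and $2T_m((q+q^{-1})/2)=q^m+q^{-m}$. This proves the first sentence. Moreover, $p_0=1$, $p_1=1-\alpha\sigma$, and the Chebyshev recurrence gives, for $m\ge1$,
\begin{equation}\label{eq:prec}
p_m-p_{m+1}=q^2(p_{m-1}-p_m)+\alpha\sigma(p_m+q^{2m}).
\end{equation}

In terms of $\xi=z-\psi$, the prediction step is $\xi\leftarrow(I\otimes A)\xi+\delta_k$. By superposition it suffices to follow a single nonzero increment $\delta_j$. Suppose that $m\ge1$ rounds have passed since it entered and that the time is $k$. Put $a=(I\otimes A^{k-j})\delta_j$. Then
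\begin{gather*}
\xi=(p_m(L)\otimes I)a,\qquad r=q^{2m}a,\\
\mu=\big((p_{m-1}-p_m)(L)\otimes I\big)a .
\end{gather*}
For $m=1$ this is read off \eqref{eq:track}. Later rounds preserve it by \eqref{eq:prec}, and predictions preserve it because $I\otimes A$ commutes with $L\otimes I$. This proves \eqref{eq:residual}. Finally, take $B_\tau=(p_{l(\tau+1)}(L)-\frac1N1_N1_N^\top)\otimes A^\tau$, where $1_N$ is the all-ones vector.
\end{proof}

Formula \eqref{eq:residual} describes the residuals exactly. Data of age $\tau$ have been amplified by $A^\tau$ and have received $l(\tau+1)$ accelerated rounds.

\subsection{Local signals with bounded increments}
The signals $u_{i,k}$ need not have bounded variance, and they differ in which modes they contain. We now form local signals that obey one common model.

Let $f(s)=\sum_{t=0}^df_ts^t$ be the monic minimal polynomial of $F$, and let $g$ be the largest geometric multiplicity of an eigenvalue of $F$. Let $A_f$ be the companion matrix with ones on the superdiagonal and last row $-[f_0,\dots,f_{d-1}]$. Put $A=A_f\otimes I_g$.

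\begin{Lemma}\label{lem:window}
There are $\Theta\in\R^{g\times n}$ and $E\in\R^{n\times gd}$, depending only on $(F,J)$, such that $(F,\Theta J)$ is observable and, under (A2), the signals
\begin{equation}\label{eq:window}
z_{i,k}=[\Theta u_{i,k-d+1};\dots;\Theta u_{i,k}]
\end{equation}
have the following properties.

(i) $\delta_k$ has mean zero, $\av{\delta_k}\lesssim1$, and $\delta_k,\delta_{k'}$ are independent if $|k-k'|>d$.

(ii) $\E\|x_{k+1}-E\bar z_k\|^2\lesssim1$ for $k\ge-1$.

In addition, $\|A^\tau\|\lesssim\|F^\tau\|$ for all $\tau\ge0$. \hfill$\diamond$
\end{Lemma}
\begin{proof}
Let the $g'\le g$ columns of $W$ be a basis of a complex eigenspace of $F$. By the Hautus test, $JW$ has rank $g'$. The determinant of the first $g'$ rows of $\Theta JW$ is therefore a nonzero polynomial in $\Theta$. Some real $\Theta$ makes all these finitely many polynomials nonzero, and then $(F,\Theta J)$ is observable.

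Only the last block of $\delta_{i,k}$ can be nonzero, and it equals $\Theta\sum_tf_tu_{i,k-d+t}$. Express the states in this sum through $x_{k-d}$, whose coefficient is $\Theta J_if(F)=0$. What remains is a linear function of $w_{k-d},\dots,w_{k-1}$ and $\nu_{i,k-d},\dots,\nu_{i,k}$. Since $\|J_i\|\le\beta\|J\|$, (i) follows.

The matrix $O=[\Theta J;\Theta JF;\dots;\Theta JF^{d-1}]$ has full column rank. Both $\bar z_k-Ox_{k-d+1}$ and $x_{k+1}-F^dx_{k-d+1}$ have second moments $\lesssim1$. Hence $E=F^dO^+$ satisfies (ii).

Since $A$ and $F$ have the same minimal polynomial, $p(F)\mapsto p(A)$ is a well-defined linear map on a finite-dimensional space. It is bounded, which gives the last claim.
\end{proof}

\subsection{The algorithm and its error}
Algorithm \ref{alg} runs two copies of \eqref{eq:track} in the same rounds. The first maintains a nearly common reference $\chi_{i,k}$ for the state. This replaces the assumption in \cite{RB19} that the predictions agree. The second has model matrix $0$ and averages the innovations relative to that reference.

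\begin{algorithm}
\caption{DKF with dual prediction (node $i$, time $k$)}\label{alg}
\begin{algorithmic}[1]
\State {\it //Local prediction}
\State \quad compute $P_k$ and $\Gamma_k$ from \eqref{eq:Riccati}, and $z_{i,k}$ from \eqref{eq:window}
\State \quad $\chi_{i,k}=E\xi_{i,k-1}$,\quad $s_{i,k}=u_{i,k}-J_i\chi_{i,k}$
\State {\it //Distributed correction ($l$ rounds in total)}
\State \quad $\xi_{i,k}=\mathrm{Track}_A(z_{i,k})$,\quad $\eta_{i,k}=\mathrm{Track}_0(s_{i,k})$
\State \quad $\hat x_{i,k}=\Gamma_kF\hat x_{i,k-1}+NP_k(\eta_{i,k}+J\chi_{i,k})$
\end{algorithmic}
\end{algorithm}

This is a linear $b$-scalar filter with $b=n+gd$. If $F$ is cyclic, or is a direct sum of copies of one cyclic matrix, then $b=2n$.

\begin{Theorem}\label{th:upper}
On every admissible network, Algorithm \ref{alg} satisfies $\mathcal E_k\lesssim\Psi$ for all $l\ge1$ and $k\ge0$. \hfill$\diamond$
\end{Theorem}
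\begin{proof}
Split the sum $\tilde\xi_k=\sum_\tau B_\tau\delta_{k-\tau}$ according to $\tau$ modulo $d+1$. Within each class the terms are uncorrelated. Lemmas \ref{lem:track} and \ref{lem:window} give
\[
\av{\tilde\xi_k}^2\le(d+1)\sum_\tau\|B_\tau\|^2\av{\delta_{k-\tau}}^2\lesssim\Psi .
\]
Thus $\av{\tilde\chi_k}^2\lesssim\Psi$. Also $\bar\chi_k=E\bar z_{k-1}$ and
\[
s_{i,k}=\nu_{i,k}+J_i(x_k-\bar\chi_k)-J_i\tilde\chi_{i,k},
\]
so $\av{s_k}^2\lesssim1+\Psi$. Lemma \ref{lem:track} with model matrix $0$ yields $\bar\eta_k=\bar s_k$ and $\av{\tilde\eta_k}^2\le9q^{2l}\av{s_k}^2\lesssim\Psi$, because $q^{2l}\le\min\{1,\Psi\}$.

Node $i$ runs CKF with the input $\bar u_k+\epsilon_{i,k}$, where
\begin{align*}
\epsilon_{i,k}&=\eta_{i,k}+J\chi_{i,k}-\bar u_k\\
&=\tilde\eta_{i,k}+J\tilde\chi_{i,k}-\frac1N\sum_jJ_j\tilde\chi_{j,k}.
\end{align*}
Hence $\av{\epsilon_k}^2\lesssim\Psi$. Each $u_{j,k}$ and $s_{j,k}$ lies in the range of $J_j$, which is contained in that of $J$. So $\epsilon_{i,k}$ lies in the range of $J$. Apply Lemma \ref{lem:CKF}(ii) to $\hat x_{i,k}-\hat x_k$, and use the triangle inequality for $\av{\cdot}$ in \eqref{eq:excess}.
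\end{proof}

\section{A Lower Bound for Every Protocol}\label{sec:lower}
To match every term of \eqref{eq:Psi}, we need one graph satisfying (A1) in which, for all $m$ up to a given level, a fraction of order $q^{2m}$ of the nodes is more than $m$ hops from the sensors. We build it from layers.

\begin{Lemma}\label{lem:layers}
Divide the nodes into finitely many consecutive layers of sizes $N_m=N_*\pi_m$, where $N_*,\pi_m>0$. Attach a number $c_m>0$ to each pair of layers $m,m+1$. Suppose that the symmetric tridiagonal matrix $Y$ with
\[
Y_{mm}=\frac{c_m}{\pi_m}+\frac{c_m}{\pi_{m+1}},\qquad
Y_{m,m+1}=-\frac{\sqrt{c_mc_{m+1}}}{\pi_{m+1}}
\]
has its spectrum in $[\gamma,1]$. Then some graph satisfies (A1) and has edges only within layers and between consecutive layers. \hfill$\diamond$
\end{Lemma}
\begin{proof}
Let $Z$ be the difference matrix of the path, $(Za)_m=a_m-a_{m+1}$. Put $\Pi=\diag(\pi_m)$, $C=\diag(c_m)$ and $B=\Pi^{-1}Z^\top CZ$. Since $Y=C^{1/2}Z\Pi^{-1}Z^\top C^{1/2}$, the eigenvalues of $B$ are those of $Y$ and one zero. Also $B$ is diagonally similar to a symmetric matrix, so $B_{mm}\le1$.

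Join each node of layer $m$ to each node of layer $m+1$ with weight $N_*c_m/(N_mN_{m+1})$. Join any two nodes of layer $m$ with weight $(1-B_{mm})/N_m$. On vectors that are constant on layers, $L$ acts as $B$. A zero-sum vector supported on one layer is an eigenvector with eigenvalue $B_{mm}+(1-B_{mm})=1$. Together these vectors span $\R^N$.
\end{proof}

\begin{Theorem}\label{th:lower}
For every $\gamma\in(0,1)$, $l\ge1$ and $k_0\ge0$, there is an admissible network on which every protocol satisfies
\[
\mathcal E_k\gtrsim\sum_{\tau=0}^{k_0}q^{2l(\tau+1)}\|F^\tau\|^2\quad\text{for all }k\ge k_0 .
\]
The implied constant does not depend on $k_0$. \hfill$\diamond$
\end{Theorem}
\begin{proof}
For $m\in\mathbb Z$, define
\[
h_m=1+\frac{q^{2m}}2,\quad \pi_m=\frac1{h_m}-\frac1{h_{m-1}},\quad
c_m=\frac{(1-q^2)q^{2m}}{2\alpha h_m^2}.
\]
Direct substitution gives
\[
\frac{\alpha c_m}{\pi_m}=\frac{q^2h_{m-1}}{h_m},\qquad
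\frac{\alpha c_m}{\pi_{m+1}}=\frac{h_{m+1}}{h_m},
\]
and $q^2h_{m-1}+h_{m+1}=(1+q^2)h_m$. Keep the layers $|m|\le K$. Then $Y$ has constant diagonal $(1+q^2)/\alpha$ and constant off-diagonal $-q/\alpha$. Its eigenvalues are
\[
\frac1\alpha\Big(1+q^2-2q\cos\frac{j\pi}{2K+1}\Big),\qquad j=1,\dots,2K .
\]
They lie in the open interval $(\gamma,1)$, since $(1-q)^2/\alpha=\gamma$.

Before truncation, the $\pi_m$ sum to $1$, those with $m\le0$ sum to $2/3$, and
\[
\sum_{j>m}\pi_j=\frac{q^{2m}}{2+q^{2m}}\ge\frac{q^{2m}}3\qquad(m\ge0).
\]
Take $K$ large, and then replace the $\pi_m$ by rationals so close that the spectrum of $Y$ stays in $(\gamma,1)$. Lemma \ref{lem:layers} gives a graph in which the layers $m\le0$ contain $N'\ge N/2$ nodes, and the layers beyond $m$ contain at least $Nq^{2m}/4$ nodes for $0\le m\le l(k_0+1)$. Give the former nodes $H_i=(NJ/N')^{1/2}$, make all others blind, and take $R_i=I$. The network is admissible.

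Let $\tau\le k_0\le k$, and let node $i$ lie beyond layer $l(\tau+1)$. A measurement taken at time $k-\tau$ or later has travelled at most $l(\tau+1)$ hops when $\hat x_{i,k}$ is formed. Hence $\hat x_{i,k}$ is a function of the sensor measurements up to time $k-\tau-1$ and of independent randomness, namely the noise at blind nodes and the random choices of the protocol. By Lemma \ref{lem:CKF}(iii),
\begin{equation}\label{eq:far}
\E\|x_k-\hat x_{i,k}\|^2-\tr P_k\gtrsim S_\tau .
\end{equation}
For each node use the largest such $\tau\le k_0$. If there is none, the left side is still nonnegative. In the average over the nodes, $\|F^\tau\|^2$ is then counted for every node beyond layer $l(\tau+1)$. These nodes form a fraction at least $q^{2l(\tau+1)}/4$.
\end{proof}

Let $\mathcal E^*=\sup\inf\sup_k\mathcal E_k$, where the outer supremum is over admissible networks and the infimum is over protocols.

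\begin{Corollary}\label{cor}
$\mathcal E^*\asymp\Psi$. In particular:

(i) A scalable choice of protocols exists if and only if $\rho q^l<1$.

(ii) For small $\varepsilon$, the least $l$ with $\mathcal E^*\le\varepsilon$ is
\[
\Big\lceil\frac{\ln(1/\varepsilon)+O(1)}{2\ln(1/q)}\Big\rceil ,
\]
where the $O(1)$ term is bounded in terms of $(F,Q,J,\beta)$.

(iii) If $\rho=1$, the largest Jordan block on the unit circle has size $j$, and $l\sqrt\gamma\le1/2$, then $\mathcal E^*\asymp(l\sqrt\gamma)^{-(2j-1)}$. \hfill$\diamond$
\end{Corollary}
\begin{proof}
Combine Theorems \ref{th:upper} and \ref{th:lower} and let $k_0\to\infty$. Part (i) follows from $\|F^\tau\|\ge\rho^\tau$ and $\|F^\tau\|^{1/\tau}\to\rho$. For (ii), note that $\Psi\ge q^{2l}$ always, and $\Psi\le\frac43q^{2l}$ when $\|F\|q^l\le\frac12$. For (iii), use $\|F^\tau\|\asymp(\tau+1)^{j-1}$ and $\ln(1/q)=2\operatorname{artanh}\sqrt\gamma\asymp\sqrt\gamma$.
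\end{proof}

The threshold in (i) also appears on sparse graphs with equal weights. In a $D$-regular graph with $D\ge3$, a ball of radius $m$ has at most $3(D-1)^m$ nodes. If $N\ge6(D-1)^m$, choose $\lfloor N/(6(D-1)^m)\rfloor$ nodes, make their balls blind, and share $NJ$ equally among the remaining nodes. Then (A2) holds, and \eqref{eq:far} with $m=l(\tau+1)$ gives $\mathcal E_k\gtrsim(D-1)^{-l(\tau+1)}S_\tau$ for $k\ge\tau$. After scaling, non-bipartite Ramanujan graphs \cite{LPS} satisfy (A1) with $q^2=1/(D-1)$. On every infinite family of them, Algorithm \ref{alg} thus has a uniform bound if $\rho q^l<1$. If $\rho q^l>1$, no choice of protocols has a bound that is uniform over the family and over the sensors allowed by (A2).

\section{Short Messages and Switching Networks}\label{sec:rate}

\subsection{A data-rate theorem for linear filters}
Corollary \ref{cor} limits the number of rounds. For linear filters the number of scalars is limited as well.

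\begin{Theorem}\label{th:rate}
A scalable linear $b$-scalar filter exists if and only if
\begin{equation}\label{eq:rate}
\rho\,q^l<1\quad\text{and}\quad Mq^{bl}<1 .
\end{equation}
\hfill$\diamond$
\end{Theorem}
\begin{proof}
{\it Sufficiency.} The signal \eqref{eq:window} may repeat unstable modes, which wastes messages. We replace it by a cascade of total dimension $n$. In this part, a signal is called bounded if its norm $\av{\cdot}$ is bounded uniformly over time and admissible networks.

{\it Step 1: Decomposition.} Start with $\mathcal Y_1=\R^n$. Given an $F$-invariant subspace $\mathcal Y_a\ne0$, let $f^{(a)}$ be the minimal polynomial of $F$ on $\mathcal Y_a$, and let $d_a$ be its degree. Some vector in $\mathcal Y_a$ has this minimal polynomial. It generates a cyclic subspace $\mathcal X_a$ of dimension $d_a$. By the first paragraph of the proof of Lemma \ref{lem:window}, some row vector $\theta_a$ makes $(F|_{\mathcal X_a},\theta_aJ)$ observable. The subspace
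\[
\mathcal Y_{a+1}=\{x\in\mathcal Y_a:\theta_aJF^tx=0,\ 0\le t<d_a\}
\]
is invariant, has codimension at most $d_a$ in $\mathcal Y_a$, and meets $\mathcal X_a$ only at $0$. So $\mathcal Y_a=\mathcal X_a\oplus\mathcal Y_{a+1}$, and repetition gives $\R^n=\bigoplus_a\mathcal X_a$. Write $x_k^a$ for the components of $x_k$.

{\it Step 2: Local signals.} Suppose that, before the rounds of time $k$, the nodes have estimates $\hat x^{a'}_{i,k}$ with bounded errors for all $a'<a$. Node $i$ forms the scalar
\[
\theta_a\Big(u_{i,k}-J_i\sum_{a'<a}\hat x_{i,k}^{a'}\Big)
=\theta_aJ_i\sum_{a'\ge a}x_k^{a'}+\text{bounded}
\]
and stacks its last $d_a$ values in $z^a_{i,k}$. The polynomial $f^{(a)}$ annihilates $\mathcal Y_a$, and $\theta_aJ$ vanishes on $\mathcal Y_{a+1}$. The computation in Lemma \ref{lem:window} therefore shows that $z^a_{i,k}-A_az^a_{i,k-1}$ and $x^a_{k+1}-E_a\bar z^a_k$ are bounded. Here $E_a$ is a fixed matrix, and $A_a$ is the companion matrix of $f^{(a)}$, which is similar to $F|_{\mathcal X_a}$. Change the coordinates of $z^a$ so that $A_a$ is in real Jordan form. All stages together then have $n$ coordinates, with eigenvalue moduli $\varrho_1,\dots,\varrho_n$.

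{\it Step 3: Schedule.} For $\varepsilon>0$ and an epoch length $D$, let
\[
m_j=\Big\lceil\Big(\frac{\ln\max\{1,\varrho_j\}}{\ln(1/q)}+\varepsilon\Big)D\Big\rceil .
\]
By \eqref{eq:rate}, if $\varepsilon$ is small and then $D$ is large, we have $m_j\le lD$, $\sum_jm_j\le blD$, and $3q^{m_j}\|\Lambda^D\|\le\frac12$ for the Jordan block $\Lambda$ containing coordinate $j$. An epoch offers $b$ channels of $lD$ slots each. List the slots channel by channel and give $m_j$ consecutive slots to coordinate $j$, as in \cite{McNaughton}. Since $m_j\le lD$, these slots belong to different rounds.

{\it Step 4: Tracking.} Epoch $e\ge0$ consists of the times $eD,\dots,eD+D-1$. At its start, node $i$ updates a vector $\xi^a_i$, initially zero, by
\[
\xi^a_i\leftarrow A_a^D\xi^a_i+z^a_{i,eD}-A_a^Dz^a_{i,(e-1)D}.
\]
During the epoch the network multiplies coordinate $j$ by $p_{m_j}(L)$, using \eqref{eq:prec} in the assigned slots. At the end, $\bar\xi^a=\bar z^a_{eD}$. Also $\av{\tilde\xi^a}$ is at most half its previous value plus a constant, so it is bounded. In epoch $e+1$, use this final value to set $\hat x^a_{i,k}=F^{k-eD-1}E_a\xi^a_i$. In epoch $0$, set $\hat x^a_{i,k}=0$. These estimates have bounded errors and are available before the rounds of time $k$. By induction on $a$, the filter $\hat x_{i,k}=\sum_a\hat x^a_{i,k}$ is scalable.

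\smallskip
{\it Necessity.} The first inequality in \eqref{eq:rate} follows from Corollary \ref{cor}. For the second we may assume $M>1$. Let the $n_u$ columns of $V$ be an orthonormal basis of the real invariant subspace belonging to the eigenvalues outside the unit circle. Then $FV=VF_u$ with $|\det F_u|=M$.

{\it Step 1: Graphs with identical local data.} Let $\mathsf p$ be a large prime. Choose $\mathsf p$ distinct lines through the origin of $\mathbb F_{\mathsf p}^2$, and call $j$ of them crossing. The nodes are the pairs $(a,x)\in\{0,1\}\times\mathbb F_{\mathsf p}^2$. Whenever $x-x'$ is a nonzero point of a chosen line, join $(a,x)$ to $(1-a,x')$ if the line is crossing and to $(a,x')$ otherwise. Every node has $\mathsf p(\mathsf p-1)$ neighbors. Give every edge the weight $\bar\sigma/(\mathsf p(\mathsf p-1))$, where $\bar\sigma=(1+\gamma)/2$.

This is a Cayley graph, so the characters are eigenvectors of $L$. The character $(-1)^a$ has eigenvalue $\sigma=2\bar\sigma j/\mathsf p$. A nontrivial character of $\mathbb F_{\mathsf p}^2$, summed over the nonzero points of a line, gives $\mathsf p-1$ for one line and $-1$ for all others. So all characters that depend on $x$ have eigenvalues within $2\bar\sigma/\mathsf p$ of $\bar\sigma$.

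Put $H_i=(2J)^{1/2}$ on the half $a=0$, make the other half blind, and take $R_i=I$. For large $\mathsf p$ the network is admissible whenever $\sigma\in[\gamma,1]$. Every point of $[\gamma,1]$ is within $2/\mathsf p$ of such a $\sigma$. The coefficients of the filter are the same throughout each half and do not depend on $j$.

{\it Step 2: A degree bound.} Fix $0\le\tau\le k$. Consider the response to $w_{k-\tau-1}=V\omega$, with all other noises zero. All signals vanish before time $k-\tau$, and nodes in the same half behave identically. If the halves broadcast $\zeta^0$ and $\zeta^1$, they receive $\pm\frac\sigma2(\zeta^0-\zeta^1)$. Collect the $K=bl(\tau+1)$ scalar differences $\zeta^0-\zeta^1$ of the times $k-\tau,\dots,k$, in temporal order, in a vector $\Delta$. By linearity and causality,
\[
\Delta=C_1\omega+\sigma C_2\Delta,\qquad V^\top\hat x_{i,k}=\sigma C_3\Delta
\]
at a blind node $i$. The matrices $C_1,C_2,C_3$ do not depend on $\sigma$, and $C_2$ is strictly lower triangular. Thus $V^\top(x_k-\hat x_{i,k})=G_\tau(\sigma)\omega$, where
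\[
G_\tau(\sigma)=F_u^\tau-\sigma C_3(I-\sigma C_2)^{-1}C_1 .
\]
The entries of $G_\tau$ are polynomials of degree at most $K$. Its determinant also has degree at most $K$, because
\[
\det G_\tau(\sigma)=\det\begin{bmatrix}I-\sigma C_2&C_1\\ \sigma C_3&F_u^\tau\end{bmatrix}
\]
and only $K$ columns contain $\sigma$. Finally, $|\det G_\tau(0)|=M^\tau$.

{\it Step 3: The determinant cannot be small.} The function $\sigma(z)=(1-qz)(1-q/z)/\alpha$ maps the unit circle onto $[\gamma,1]$ and vanishes at $z=q$. The function $z^K\det G_\tau(\sigma(z))$ is a polynomial, so its modulus to the power $2/n_u$ is subharmonic. Let $\mathsf m$ be the image under $\sigma(\cdot)$ of the Poisson measure of the point $q$. This probability measure on $[\gamma,1]$ does not depend on $\tau$, and
\[
\int|\det G_\tau|^{2/n_u}\,d\mathsf m\ge\big(q^KM^\tau\big)^{2/n_u}.
\]
Put $\Phi=\sum_{\tau=0}^k\|G_\tau\|_F^2$. Since $\|G\|_F^2\ge n_u|\det G|^{2/n_u}$,
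\begin{equation}\label{eq:shannon}
\max_{[\gamma,1]}\Phi\ge n_u\sum_{\tau=0}^k\big(M^\tau q^{bl(\tau+1)}\big)^{2/n_u}.
\end{equation}
The nonnegative polynomial $\Phi$ has degree at most $2bl(k+1)$ for every $\mathsf p$. Markov's inequality gives $\max|\Phi'|\le2(\deg\Phi)^2\max\Phi/(1-\gamma)$ on $[\gamma,1]$. So, if $\mathsf p$ is large in terms of $k,b,l,\gamma$, some admissible $\sigma$ has $\Phi(\sigma)\ge\frac12\max\Phi$.

The noises are independent, so a blind node has mean-square error at least $\sigma_{\min}(Q)\Phi(\sigma)$. Hence $\mathcal E_k\ge\frac14\sigma_{\min}(Q)\max\Phi-n\kappa$ on that network. If $Mq^{bl}\ge1$, the right side of \eqref{eq:shannon} tends to infinity with $k$, and the filter is not scalable.
\end{proof}

For $b=l=1$, \eqref{eq:rate} is the sufficient condition $M<1/q$ noted in \cite{Yan}. Theorem \ref{th:rate} shows that one scalar per round is enough under this condition, for every $F$. It also shows that neither memory nor time-varying gains can relax it within this class of filters.

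\subsection{Switching networks}
Now let the graph change in every round, with each graph satisfying (A1) and with fixed sensors satisfying (A2). Scalability means a bound that is also uniform over these sequences of graphs. A protocol may know the whole sequence. The coefficients of a linear filter may depend on the multisets of weights that the node has seen. Put $q_s=(1-\gamma)/(1+\gamma)$.

\begin{Theorem}\label{th:switch}
On switching networks the following hold.

(i) If $\rho q_s^l<1$ and $Mq_s^{bl}<1$, a scalable linear $b$-scalar filter exists.

(ii) If $\rho q_s^l>1$, no choice of protocols is scalable.

(iii) If $Mq_s^{bl}>1$, no linear $b$-scalar filter is scalable. \hfill$\diamond$
\end{Theorem}
\begin{proof}
(i) In the proof of sufficiency above, replace $q$ by $q_s$. Replace $p_m(L)$ by a product of $m$ factors $I-L/\bar\sigma$, each with the current Laplacian. This product preserves averages and contracts zero-sum vectors by $q_s^m$. These are the only properties of $p_m(L)$ used in the error bound.

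(ii) Choose a rational $q_0\in(0,q_s)$ with $\rho q_0^l>1$. Fix $k$, and let $m=l(k+1)$ and $t_j=q_0^{2j}/(1+q_0^{2j})$. For a suitable $N$, choose node sets $U_0\supset\dots\supset U_m$ with $|U_j|=Nt_j$. Make $U_0$ blind and give the other half of the nodes $J_i=2J$.

In round $j\le m$ use the three layers $U_{j-1}^c$, $U_{j-1}\setminus U_j$ and $U_j$, with node fractions $\pi_0,\pi_1,\pi_2$. Take $c_a=\bar\sigma\pi_a\pi_{a+1}/(\pi_a+\pi_{a+1})$ for $a=0,1$. The matrix $Y$ of Lemma \ref{lem:layers} has diagonal $\bar\sigma$, and
\[
Y_{01}^2=\bar\sigma^2\frac{(1-t_{j-1})\,t_j}{(1-t_j)\,t_{j-1}}=\bar\sigma^2q_0^2 .
\]
Its eigenvalues $\bar\sigma(1\pm q_0)$ lie in $[\gamma,1]$. So in round $j$ we may use a graph satisfying (A1) in which all neighbors of $U_j$ lie in $U_{j-1}$. By induction, no sensor has influenced $U_m$ when the estimates of time $k$ are formed. Lemma \ref{lem:CKF}(iii) with $\tau=k$ gives $\mathcal E_k\gtrsim q_0^{2l(k+1)}\rho^{2k}$, which is unbounded.

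(iii) Use the two-half graphs from the proof of Theorem \ref{th:rate}, with the least and greatest admissible values $\sigma_-$ and $\sigma_+$. For large $\mathsf p$, the number $q_0=(\sigma_+-\sigma_-)/(\sigma_++\sigma_-)$ satisfies $Mq_0^{bl}>1$. In each round $t$ draw $\varsigma_t\in\{\sigma_-,\sigma_+\}$ independently, with probabilities inversely proportional to the values. Then $(\E\varsigma_t)^2=(1-q_0^2)\E\varsigma_t^2$.

Consider the response to $x_0=V\omega$ alone, where $\omega\sim\mathsf N(0,I)$ is independent of the $\varsigma_t$. Let $\Delta_t\in\R^b$ be the difference of the two broadcasts in round $t$. The estimate of a blind node is a fixed linear function of the vectors $o_t=\varsigma_t\Delta_t$. Let $X_t$ be the second-moment matrix of the residual of $\omega$ after orthogonal projection onto the entries of $o_1,\dots,o_t$. Thus $X_0=I$.

Let primes denote residuals after projection onto $o_1,\dots,o_{t-1}$. Then
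\[
o_t'=(\E\varsigma_t)\Delta_t'+(\varsigma_t-\E\varsigma_t)\Delta_t .
\]
The last term is orthogonal to all square-integrable functions of $\omega,\varsigma_1,\dots,\varsigma_{t-1}$. Hence $\E(c^\top o'_t)^2\ge\E\varsigma_t^2\,\E(c^\top\Delta_t')^2$ for every vector $c$. By the Cauchy--Schwarz inequality, for every vector $a$,
\begin{align*}
\big(\E[a^\top\omega'\,c^\top o_t']\big)^2
&\le(\E\varsigma_t)^2\,a^\top X_{t-1}a\;\E(c^\top\Delta_t')^2\\
&\le(1-q_0^2)\,a^\top X_{t-1}a\;\E(c^\top o_t')^2 .
\end{align*}
It follows that $X_t\succeq q_0^2X_{t-1}$. Since $X_{t-1}-X_t$ has rank at most $b$, we get $\det X_t\ge q_0^{2b}\det X_{t-1}$. The mean-square response of a blind node's error at time $k$ is therefore at least
\[
\tr\big(F_u^kX_{l(k+1)}(F_u^k)^\top\big)\ge n_u\big(M^kq_0^{bl(k+1)}\big)^{2/n_u},
\]
which is unbounded in $k$. For each $k$, some deterministic sequence of graphs gives at least this average. On that sequence, the actual mean-square error of a blind node is at least $\sigma_{\min}(Q)$ times the response. Half of the nodes are blind, so the filter is not scalable.
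\end{proof}

\section{Numerical Examples}\label{sec:examples}
The two examples below evaluate the preceding formulas. They are not simulations.

\begin{example}
Let $F=\diag(2,\,1.5,\,1.5,\,1.2)$ and $\gamma=0.01$. Then $\rho=2$, $M=5.4$, $q=9/11$ and $q_s=99/101$. Since $\ln\rho/\ln(1/q)\approx3.45$, no choice of protocols is scalable with three rounds per sample, while Algorithm \ref{alg} is scalable with four. Since $\ln M/\ln(1/q)\approx8.40$, the minimal pairs $(l,b)$ for linear filters are $(4,3)$, $(5,2)$ and $(9,1)$. On switching networks the two requirements become $l\ge35$ and $bl\ge85$. \hfill$\square$
\end{example}

\begin{example}
Consider a target with nearly constant velocity in the plane,
\[
F=I_2\otimes\begin{bmatrix}1&1\\0&1\end{bmatrix}.
\]
Here $g=d=2$, so Algorithm \ref{alg} sends eight scalars per round, and it is scalable for every $l\ge1$. The quantity $\|F^\tau\|^2$ lies between $(2+\tau^2)/2$ and $2+\tau^2$. With $s=q^{2l}$, Corollary \ref{cor} gives
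\[
\mathcal E^*\asymp\frac{2s}{1-s}+\frac{s^2(1+s)}{(1-s)^3}.
\]
The optimal worst-case excess error has the order of $(l\sqrt\gamma)^{-3}$ until $l$ reaches about $\gamma^{-1/2}$, and of $q^{2l}$ afterwards. \hfill$\square$
\end{example}

\section{Conclusions and Future Work}
For networks satisfying (A1) and (A2), with known average information matrix, we have determined the worst-case cost of stopping DKF after $l$ rounds, up to constant factors. Treating DKF as consensus optimization loses only a constant factor against arbitrary protocols, provided that the dual iteration is accelerated and its variables are predicted from one sample to the next. We have also found the exact trade-off between rounds and message size for locally designed linear filters, and the corresponding thresholds under switching.

Several questions remain. The constants in Corollary \ref{cor} depend on $(F,Q,J,\beta)$ and have not been optimized. The cases of equality in Theorem \ref{th:switch} are open, as is the exact order of the error for short messages. It would also be useful to treat directed graphs, and sensors whose average information changes with time.

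\end{document}
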